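# Density Steering with Maximum-Likelihood Gaussian Mixtures Has Worst-Case Error Θ(1/log K) on Smooth Compactly Supported Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to steer a linear system between two general densities is to fit each by a mixture of $K$ Gaussians and to match the components by a linear program. We determine how close this comes to the true optimal cost, for controllable noise-free discrete-time systems with quadratic cost and bounded densities of bounded support. We first prove that the method converges: fits with bounded parameters and $L^1$ error $\varepsilon$ have cost error $O(1/\log(1/\varepsilon))$. We then show that, for population maximum-likelihood fits, the worst-case error over a sufficiently large ball of $C^s$ densities has exact order $1/\log K$. This holds in every dimension and for every $s\ge1$, provided that the cost couples the two endpoints. A grid with $K$ cells, in contrast, has polynomially small error. For a Baire-generic pair of smooth densities, essentially the same slow rate occurs for infinitely many $K$. A ceiling on the fitted covariances restores a polynomial rate.

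## I. Introduction

We study how well Gaussian mixture models (GMMs) solve the problem of steering a linear system between two general densities at least cost. When both densities are GMMs, Balci and Bakolas [1] reach the target exactly by randomizing among affine covariance steering laws, and they find the best such policy from a small linear program (LP). For other densities, they propose to fit GMMs by the expectation-maximization (EM) algorithm [2] and to solve the same LP. The method needs no grid, and it is motivated by the universal approximation property of GMMs.

Universal approximation does not settle what happens to the cost. The LP sees the individual components, and two mixtures with nearly the same density can have very different components. We therefore ask whether the LP value converges to the true optimum as the fits improve, and how fast.

*Literature Review:* Linear-quadratic density steering reduces to optimal transport, which can be solved on a grid [3]. For the squared Euclidean cost, the LP of [1] computes the squared mixture Wasserstein distance of [4], [5]. Combining it with EM fits is also standard in imaging and generative modeling [5]–[7].

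Delon and Desolneux [5] bound the gap between the mixture and ordinary Wasserstein distances by the square roots of the average component variances. This gives convergence when the components are known to shrink. In [7], the mixture distance is shown to be stable under errors in the mixtures being estimated. In [8], the error that fitting causes in the terminal density is bounded. The suboptimality of component matching between given GMMs is analyzed in [9], [10]. To our knowledge, no convergence rate was known for the cost obtained from maximum-likelihood fits of general densities.

Our lower bound needs quantitative identifiability of heavily overlapping mixtures. General results of this kind require an accuracy that is at least exponentially small in the number of components [11], which is too demanding here. We instead use a volume comparison in the tradition of metric entropy [12]. Regev and Vijayaraghavan [13] used a counting argument for the opposite purpose, to produce close mixtures with distant parameters.

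*Main Contributions:* We consider bounded densities of bounded support and fits with bounded parameters. The lower bounds also assume that the point-to-point cost has a nonzero cross term, without which all couplings have the same cost.

First, we prove that fits with $L^1$ error $\varepsilon$ give cost error $O(1/\log(1/\varepsilon))$. No shrinkage of the components and no regularity of the optimal map is assumed. The rate is sharp whenever the initial density is bounded below on some ball (Theorem 1).

Second, and mainly, we prove that population maximum-likelihood fits with $K$ components have worst-case error $\Theta(1/\log K)$ on every sufficiently large $C^s$ ball, $s\ge1$ (Theorem 2). The guaranteed error thus stays below $\delta$ only from $K=\exp(\Theta(1/\delta))$ on, while a grid needs polynomially many cells. Along a subsequence of $K$, slow convergence is Baire-generic among smooth densities.

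Finally, we show that a ceiling on the covariances removes the slowdown (Corollary 1).

## II. Problem Formulation

**Notation:** $\mathbb B(z,r)$ is the closed ball in $\mathbb R^n$ with center $z$ and radius $r$, and $\mathbb B_r=\mathbb B(0,r)$. For matrices, $\|\cdot\|$ is the operator norm. We identify measures with their densities, including the Gaussian $\mathcal N(\mu,\Sigma)$. The norm $\|f\|_{C^s}$ is the largest supremum on $\mathbb R^n$ of the absolute value of a derivative of order at most $s$. We write $\mathrm{KL}$ for relative entropy, $H$ for differential entropy and $W_2$ for the Wasserstein distance. For a mixture $g=\sum_ip_i\mathcal N(\mu_i,\Sigma_i)$ with $\Sigma_i\succ0$, we set
$$\bar g=\sum_ip_i\delta_{\mu_i},\qquad v(g)=\sum_ip_i\operatorname{tr}\Sigma_i .$$
Positive constants $c,C$ may change from line to line. They depend on the system and on the fixed data of each statement, but never on the fits or on the parameters $K,\varepsilon,\sigma,\tau$.

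**Problem Setup and Formulation:** Consider the system and cost
$$x_{k+1}=A_kx_k+B_ku_k,\qquad x_k\in\mathbb R^n,\tag{1}$$
$$J=\sum_{k=0}^{N-1}\|u_k\|_{R_k}^2+\sum_{k=0}^{N}\|x_k-x_k'\|_{Q_k}^2,\tag{2}$$
where $\|x\|_Q^2=x^{\mathsf T}Qx$, $R_k\succ0$ and $Q_k\succeq0$.

**Assumption 1.** System (1) is controllable over the horizon $N$.

This assumption holds throughout. The least cost of moving from $x_0=x$ to $x_N=y$ is then a quadratic polynomial, which we write as
$$q_0(x)+q_1(y)-2\langle x,My\rangle.\tag{3}$$
Every policy induces a coupling of $x_0$ and $x_N$. Conversely, any coupling is realized by drawing the endpoint and applying the cheapest inputs that reach it. As in [3], the optimal expected cost of steering a law $\alpha$ to a law $\beta$ is therefore
$$J^\star(\alpha,\beta)=\int q_0\,d\alpha+\int q_1\,d\beta-2S(\alpha,\beta),\qquad S(\alpha,\beta)=\max_{X\sim\alpha,\,Y\sim\beta}\mathbb E\langle X,MY\rangle.\tag{4}$$

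Our lower bounds require $M\ne0$, which holds whenever all $A_k$ are invertible. Indeed, if $M=0$, then every optimal free-endpoint trajectory for $x'_k\equiv0$ ends at the origin. But the closed-loop matrices $(I+B_kR_k^{-1}B_k^{\mathsf T}P_{k+1})^{-1}A_k$, with $P_k$ the Riccati solution, are invertible.

For mixtures $g_l=\sum_ip_i^l\mathcal N_i^l$, $l=0,1$, the LP of [1, Theorem 1] is
$$J_{\rm LP}=\min_\lambda\sum_{i,j}\lambda_{ij}J^\star(\mathcal N_i^0,\mathcal N_j^1)=\int q_0g_0+\int q_1g_1-2S_{\rm LP}.\tag{5}$$
Here $\lambda$ ranges over the couplings of the weight vectors, and $S_{\rm LP}=\max_\lambda\sum\lambda_{ij}S(\mathcal N^0_i,\mathcal N^1_j)$. Independent coupling within each pair, and the Cauchy–Schwarz inequality, give
$$S(\bar g_0,\bar g_1)\le S_{\rm LP}\le S(\bar g_0,\bar g_1)+\|M\|\sqrt{v(g_0)v(g_1)}.\tag{6}$$

Fix $L,D>0$, and let $\mathcal D$ be the set of probability densities supported in $\mathbb B_L$ and bounded by $D$.

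**Definition 1.** A mixture is *admissible* if $|\mu_i|\le L$ and $\operatorname{tr}\Sigma_i\le L^2$ for all $i$. An *$\varepsilon$-fit* of $f$ is an admissible mixture $g$ with $\|f-g\|_1\le\varepsilon$. A *maximum-likelihood (ML) fit of order $K$* is an admissible mixture $g$ with at most $K$ components such that
$$\mathrm{KL}(f\|g)\le2\inf_{g'}\mathrm{KL}(f\|g')+e^{-K},\tag{7}$$
where the infimum is over all mixtures with at most $K$ components.

Admissibility is automatic for EM, because an EM step returns means and covariances of probability measures on $\mathbb B_L$. Since a step does not increase $\mathrm{KL}(f\|g)$, ML fits exist. Every exact maximizer of the population likelihood is a fixed point of EM, and hence an ML fit.

**Problem 1 (Cost Error of Mixture Steering).** For $f_0,f_1\in\mathcal D$ and fits $g_0,g_1$, determine the size of
$$\mathcal E=J_{\rm LP}(g_0,g_1)-J^\star(f_0,f_1).$$

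## III. Convergence for Arbitrary Accurate Fits

In this section, $f_0,f_1\in\mathcal D$, the mixtures $g_0,g_1$ are $\varepsilon$-fits of them with $0<\varepsilon\le1/2$, and $\bar\varepsilon=\varepsilon\log(1/\varepsilon)$.

**Lemma 1.** (a) In each fit, the components with $\|\Sigma_i\|>2L^2/\log(1/\varepsilon)$ have total weight at most $C\sqrt\varepsilon$. Hence $v(g_l)\le C/\log(1/\varepsilon)$.

(b) Replacing $g_l$ by $f_l$ changes $\int\psi g_l$ by at most $C\bar\varepsilon$ if $|\psi(x)|\le 1+|x|^2$. It changes $S$ by at most $C\bar\varepsilon$ if the other argument is an admissible mixture or a law on $\mathbb B_L$. In particular,
$$\mathcal E=2\,[S(f_0,f_1)-S_{\rm LP}]+O(\bar\varepsilon).\tag{8}$$

*Proof.* (a) Put $\tau^2=2L^2/\log(1/\varepsilon)$. If $\|\Sigma_i\|>\tau^2$, choose a top unit eigenvector $e$ with $\langle\mu_i,e\rangle\ge0$. The component gives the half-space $\{\langle x,e\rangle>L\}$ mass at least $ce^{-L^2/\tau^2}=c\sqrt\varepsilon$. The whole fit has mass at most $\varepsilon$ outside $\mathbb B_L$, which proves the claim.

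(b) Couple $X\sim g_l$ with $X'\sim f_l$ so that $\mathbb P(X\ne X')\le\varepsilon$. For the claim about $S$, glue this coupling to an optimal one. The integrands then differ only on an event of probability at most $\varepsilon$. They are bounded by $C(1+|X|^2+|Y|^2)$, which has uniformly exponential tails by admissibility. Its integral over such an event is at most $C\bar\varepsilon$. ∎

The next two propositions show that the component variances govern the error.

**Proposition 1.** Suppose that in each fit the components with $\|\Sigma_i\|>\tau^2$ have total weight at most $w$. Then
$$-C\bar\varepsilon\le\mathcal E\le C(\tau^2+w+\bar\varepsilon).$$

*Proof.* The lower bound follows from $S_{\rm LP}\le S(g_0,g_1)$ and Lemma 1(b).

For the upper bound, let $a_i,b_j$ be optimal dual variables of the finite problem $S(\bar g_0,\bar g_1)$, so that $a_i+b_j\ge\langle\mu_i^0,M\mu_j^1\rangle$. Define
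$$\varphi_0(x)=\max_j\{\langle x,M\mu_j^1\rangle-b_j\},\qquad\varphi_1(y)=\max_{x\in\mathbb B_L}\{\langle x,My\rangle-\varphi_0(x)\}.$$
These functions are convex and $L\|M\|$-Lipschitz. They satisfy $\varphi_0(\mu_i^0)\le a_i$, $\varphi_1(\mu_j^1)\le b_j$, and $\varphi_0(x)+\varphi_1(y)\ge\langle x,My\rangle$ for $x\in\mathbb B_L$. By (6),
$$S(f_0,f_1)-S_{\rm LP}\le\sum_{l=0}^1\int\varphi_l\,d(f_l-\bar g_l).$$

Fix $l$, and let $\psi$ be a mollification of $\varphi_l$ at radius $\tau^2$. Then $\psi$ is convex, $|\psi-\varphi_l|\le C\tau^2$, $|\nabla\psi|\le C$ and $0\le\Delta\psi\le C/\tau^2$. For $X\sim\mathcal N(\mu,\Sigma)$, convexity and Gaussian integration by parts give
$$\mathbb E\psi(X)-\psi(\mu)\le\mathbb E\langle\nabla\psi(X),X-\mu\rangle=\mathbb E\operatorname{tr}\big(\Sigma\nabla^2\psi(X)\big)\le\|\Sigma\|\,\mathbb E\Delta\psi(X).$$
Use this for the components with $\|\Sigma_i\|\le\tau^2$, and the Lipschitz bound for the others. We obtain
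$$\int\psi\,d(g_l-\bar g_l)\le\tau^2\int g_l\,\Delta\psi+Cw\le\tau^2D\int_{\mathbb B_L}\Delta\psi+C\varepsilon+Cw.$$
The last integral is at most $C$ by the divergence theorem. Also, $\int\psi\,(f_l-g_l)\le C\bar\varepsilon$ by Lemma 1(b). Now apply (8). ∎

The converse uses the evolution variational inequality of the heat flow [14], in the integrated form of [15, Lemma 5]. Let $\alpha,\beta$ be laws on a Euclidean space with finite second moments and $H(\beta)$ finite. With $\alpha_\tau=\alpha*\mathcal N(0,\tau^2I)$, the inequality reads
$$W_2^2(\alpha_\tau,\beta)-W_2^2(\alpha,\beta)\le\tau^2\,[H(\alpha_\tau)-H(\beta)].\tag{9}$$

**Proposition 2.** Let $M\ne0$ and $a>0$. Suppose that the components of $g_0$ with $\Sigma_i\succeq\tau^2I$ have total weight at least $a$. Then, with $c$ depending on $a$,
$$\mathcal E\ge c\tau^2-C\sqrt{v(g_1)}-C\bar\varepsilon.$$

*Proof.* Write $\bar g_0=a'\alpha+(1-a')\alpha'$, where $a'\ge a$ is the weight of these components and $\alpha$ is the normalized law of their means. An optimal coupling for $S(\bar g_0,f_1)$ splits $f_1=a'\beta+(1-a')\beta'$ accordingly. Thus $\beta\le D/a$ and
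$$S(\bar g_0,f_1)\le a'S(\alpha,\beta)+(1-a')S(\alpha',\beta').$$
Adding to $X$ a noise that is centered given $(X,Y)$ does not change $\mathbb E\langle X,MY\rangle$. The law $g_0$ arises from $a'\alpha_\tau+(1-a')\alpha'$ by adding such a noise. Hence
$$S(g_0,f_1)-S(\bar g_0,f_1)\ge a'\,[S(\alpha_\tau,\beta)-S(\alpha,\beta)].\tag{10}$$

Let $n'=\operatorname{rank}M$, and let the rows of $U$ be an orthonormal basis of the range of $M$. Then $\langle x,My\rangle=\langle Ux,UMy\rangle$. Apply (9) to the images of $\alpha$ under $U$ and of $\beta$ under $tUM$, where $t>0$. Its left side equals
$$n'\tau^2-2t\,[S(\alpha_\tau,\beta)-S(\alpha,\beta)].$$
The first entropy on its right side is at most $C$, because the second moment is bounded. The second is at least $n'\log t-C$, because $UM$ is onto and $\beta$ has bounded density and support. For a large constant $t$, the right side is therefore nonpositive. So the right side of (10) is at least $c\tau^2$.

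Finally, (6), the same noise argument applied to $Y$, and Lemma 1(b) give
$$S_{\rm LP}\le S(\bar g_0,f_1)+C\sqrt{v(g_1)}+C\bar\varepsilon,\qquad S(f_0,f_1)\ge S(g_0,f_1)-C\bar\varepsilon.$$
Substituting these into (8) completes the proof. ∎

**Theorem 1.** For all $f_0,f_1\in\mathcal D$ and all $\varepsilon$-fits with $\varepsilon\le1/2$,
$$|\mathcal E|\le\frac{C}{\log(1/\varepsilon)}.$$
If $M\ne0$ and $f_0$ is bounded below by a positive constant on some ball, then for every small $\varepsilon$ there are $\varepsilon$-fits with $\mathcal E\ge c/\log(1/\varepsilon)$.

*Proof.* The upper bound follows from Lemma 1(a) and Proposition 1.

For the lower bound, let $f_0\ge a_0>0$ on $\mathbb B(z,2b)$, and put
$$G=\kappa\sigma^n\sum_{x\in\sigma\mathbb Z^n\cap\mathbb B(z,b)}\mathcal N(x,\sigma^2I).$$
For a small constant $\kappa$ and all small $\sigma$, we have $G\le a_0$ everywhere, and the mass of $G$ lies in $[a,1/2]$ for a constant $a>0$. Thus $\int(G-f_0)_+\le e^{-c/\sigma^2}$. This is at most $\varepsilon/4$ when $\sigma^2$ is a small multiple of $1/\log(1/\varepsilon)$.

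Rescale $(f_0-G)_+$ to have mass $1-\int G$, and approximate it within $\varepsilon/2$ in $L^1$ by admissible components of that total mass. Adding them to $G$ gives an $\varepsilon$-fit of $f_0$. Choose an $\varepsilon$-fit of $f_1$ with $v(g_1)\le\varepsilon^2$, and apply Proposition 2. ∎

**Remark 1.** The support assumption cannot simply be dropped. Take $f_0=g_0=\mathcal N(0,\tau^2I)$ with $n\tau^2\le L^2$, so that the fit is exact. If $M\ne0$, the proof of Proposition 2 keeps $\mathcal E$ bounded away from zero for all sufficiently accurate fits of any $f_1\in\mathcal D$.

## IV. Mixtures That Cannot Be Imitated by Thin Components

Theorem 1 leaves open whether maximum likelihood ever selects fits with wide components. To force it to, we need a nearly smooth mixture of wide components that cannot be reproduced by about as many thinner ones. Smoothness requires heavy overlap, so the components cannot be identified one at a time. We obtain the mixture by a random choice of its parameters.

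**Proposition 3.** Let $f$ be a $C^\infty$ density supported in $\mathbb B_{L'}$, where $L'<L$. For every small $\sigma>0$ there is a mixture $G$ with $K_\sigma\le\sigma^{-2n}$ components, with means in $\mathbb B_{L'+\sigma}$ and covariances at most $2\sigma^2I$, such that the following hold.

(a) As $\sigma\to0$, $G\to f$ in $C^s$ for every $s$.

(b) Let $g=\sum_{i=1}^{K_\sigma+1}p_i\mathcal N(\mu_i,\Sigma_i)$, where $p_i\in[0,1]$ and
$$|\mu_i|\le L,\qquad\|\Sigma_i\|\le\sigma^2\log(1/\sigma).\tag{11}$$
If $\|g-G\|_1\le e^{-1/\sigma}$, then the components with $\lambda_{\min}(\Sigma_i)\le\sigma^2/10$ have total weight at most $1/4$.

*Proof.* Set
$$\eta=\frac1{10n},\qquad h=\sigma^{1+\eta},\qquad\Lambda=\frac{\sigma^2}{h^2}=\sigma^{-2\eta},\qquad\rho=\sigma\Lambda,\qquad C_1=18\pi^2n+2.$$
Every fixed power of $1/\sigma$ is $e^{o(\Lambda)}$, and all estimates below are for small $\sigma$. Call a Gaussian *thin* if it satisfies (11) and $\lambda_{\min}(\Sigma)\le\sigma^2/10$.

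We use the weak norm $\|u\|_*=\sup\{|\int\psi u|:\|\psi\|_{C^2}\le1\}$, with complex $\psi$ allowed. It is at most $\|u\|_1$. Differentiating along a segment of parameters gives
$$\|\mathcal N(\mu,\Sigma)-\mathcal N(\mu',\Sigma')\|_*\le C\big(|\mu-\mu'|+\|\Sigma-\Sigma'\|\big),\tag{12}$$
however small the covariances are.

*Step 1: A family of mixtures.* Let $y_1,\dots,y_{K_\sigma}$ be the points of $h\mathbb Z^n\cap\mathbb B_{L'}$, so $K_\sigma\le Ch^{-n}$. Put $w_k=h^nf(y_k)+e^{-\Lambda}$ and
$$G_\theta=\sum_k(w_k+a_k)\,\mathcal N(y_k+b_k,\ \sigma^2I+E_k).$$
The parameter $\theta=(a_k,b_k,E_k)_k$, with $E_k$ symmetric, has $dK_\sigma$ coordinates, where $d=(n+1)(n+2)/2$. It ranges over the cube $\Theta=\{|\theta|_\infty\le e^{-(C_1+1)\Lambda}\}$.

For $F\in C_c^\infty$ and an integer $\nu>n$, Poisson summation gives
$$\Big|h^n\sum_{y\in h\mathbb Z^n}F(y)-\int F\Big|\le C_\nu h^\nu\max_{|\beta|=\nu}\|\partial^\beta F\|_1.$$
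Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$, and take $F(y)=f(y)\,\partial^\alpha\phi_\sigma(x-y)$. The error is $O(\sigma^{\eta\nu-|\alpha|})$ uniformly in $x$, and $\nu$ is arbitrary. The terms $e^{-\Lambda}$ and the perturbation $\theta$ are smaller than every power of $\sigma$. Since $f*\phi_\sigma\to f$, it follows that $G_\theta\to f$ in every $C^s$, uniformly on $\Theta$. Also, the mass $Z_\theta$ of $G_\theta$ tends to one.

Thus every $G_\theta/Z_\theta$ satisfies (a). It remains to find one that satisfies (b).

*Step 2: The parameters are stably determined.* We claim that
$$\|G_\theta-G_{\theta'}\|_*\ge e^{-C_1\Lambda}|\theta-\theta'|_\infty\qquad(\theta,\theta'\in\Theta).\tag{13}$$
The derivative of $\theta\mapsto G_\theta$ at zero, in the direction $\theta$, has the form
$$u=\sum_k\sum_{|\alpha|\le2}c_{k\alpha}\,\partial^\alpha\phi_\sigma(\cdot-y_k),\qquad c_{\max}:=\max|c_{k\alpha}|\ge\tfrac12e^{-\Lambda}|\theta|_\infty.$$
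Its Fourier transform is
$$\hat u(\xi)=e^{-\sigma^2|\xi|^2/2}\sum_{|\alpha|\le2}(\mathrm i\xi)^\alpha T_\alpha(\xi),\qquad T_\alpha(\xi)=\sum_kc_{k\alpha}e^{-\mathrm i\langle\xi,y_k\rangle}.$$
Each $T_\alpha$ is periodic under $(2\pi/h)\mathbb Z^n$, and its coefficients are bounded by its supremum. So $|T_\alpha(\xi_0)|\ge c_{\max}$ for some $\alpha$ and some $\xi_0\in[0,2\pi/h]^n$.

The polynomial $z\mapsto\sum_\alpha(\mathrm iz/h)^\alpha T_\alpha(\xi_0)$ has degree at most two and a coefficient of modulus at least $c_{\max}$. It is determined by its values on $h\xi_0+2\pi\{0,1,2\}^n\subset[0,6\pi]^n$, with constants depending only on $n$. Hence one of these values has modulus at least $c\,c_{\max}$. By periodicity, there is $\xi$ with $|\xi|\le6\pi\sqrt n/h$ and
$$|\hat u(\xi)|\ge c\,e^{-18\pi^2n\Lambda}c_{\max}.$$
Therefore $\|u\|_*\ge2e^{-C_1\Lambda}|\theta|_\infty$. The second derivative of $\theta\mapsto G_\theta$ has norm $e^{o(\Lambda)}$ on $\Theta$. The linearization error in $G_\theta-G_{\theta'}$ is thus at most $e^{-(C_1+1)\Lambda+o(\Lambda)}|\theta-\theta'|_\infty$, which proves (13).

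*Step 3: Separated thin components cannot imitate a change of $\theta$.* Let $\mathcal N_1,\dots,\mathcal N_q$, with $q\le K_\sigma+1$, be thin Gaussians whose means are at mutual distance at least $\rho$. We claim that, for all real $t_1,\dots,t_q$,
$$|\theta-\theta'|_\infty\le e^{(2C_1+2)\Lambda}\,\omega,\qquad\text{where}\quad\omega=\Big\|G_\theta-G_{\theta'}-\sum_jt_j\mathcal N_j\Big\|_*.\tag{14}$$

Let $i$ maximize $|t_i|$, and put $\kappa=10(C_1+1)$. Choose $\xi$ along a least eigenvector of $\Sigma_i$ with $\sigma^2|\xi|^2=\kappa\Lambda$. Define
$$\psi(x)=\exp\Big(\mathrm i\langle\xi,x-\mu_i\rangle-\frac{|x-\mu_i|^2}{2\sigma^2}\Big),$$
so that $\|\psi\|_{C^2}=e^{o(\Lambda)}$. With $z=\mu-\mu_i$ and $\Gamma=(I+\Sigma/\sigma^2)^{-1}$, completing the square gives
$$\int\psi\,d\mathcal N(\mu,\Sigma)=\sqrt{\det\Gamma}\,\exp\Big(-\frac{z^{\mathsf T}\Gamma z}{2\sigma^2}+\mathrm i\,\xi^{\mathsf T}\Gamma z-\frac12\xi^{\mathsf T}\Gamma\Sigma\xi\Big).$$
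We use this formula three times.

- For $\mathcal N_i$ itself, the integral is at least $e^{-\kappa\Lambda/20-o(\Lambda)}$.
- For $\mathcal N_j$ with $j\ne i$, its modulus is at most $\exp\big(-\Lambda^2/(2+2\log(1/\sigma))\big)\le e^{-\kappa\Lambda}$.
- For a component of any mixture in the family, $\Gamma\Sigma\succeq0.45\,\sigma^2I$. The integral and its first derivatives in $(\mu,\Sigma)$ are then at most $e^{-0.225\kappa\Lambda+o(\Lambda)}$ in modulus. Hence $|\int\psi\,(G_\theta-G_{\theta'})|\le e^{-\kappa\Lambda/5}|\theta-\theta'|_\infty$.

Testing the residual in (14) against $\psi$ now gives
$$|t_i|\,e^{-\kappa\Lambda/20-o(\Lambda)}\le e^{-\kappa\Lambda/5}|\theta-\theta'|_\infty+e^{o(\Lambda)}\omega.$$
Consequently,
$$\sum_j|t_j|\le e^{-(C_1+1)\Lambda}|\theta-\theta'|_\infty+e^{(C_1+1)\Lambda}\omega.$$
By (13), we also have $e^{-C_1\Lambda}|\theta-\theta'|_\infty\le\omega+\sum_j|t_j|$. These two inequalities give (14).

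*Step 4: Counting.* Put $\varepsilon=e^{-1/\sigma}$, and call $\theta$ *bad* if (b) fails for $G_\theta/Z_\theta$. For each bad $\theta$, choose a counterexample and multiply it by $Z_\theta$. This gives $g$ with $K_\sigma+1$ components satisfying (11), with weights in $[0,2]$, with $\|g-G_\theta\|_1\le2\varepsilon$, and with thin weight at least $1/8$.

A thin component with mean in $\mathbb B(z,\rho)$ puts at least half its mass in $\mathbb B(z,2\rho)$. Since $G_\theta\le C$, the mass of $g$ in the latter ball is at most $C\rho^n$. A maximal $\rho$-separated set of thin means therefore has at least $q=\lceil c\rho^{-n}\rceil$ elements. Number $q$ of these components first.

Assign to $\theta$ a *code* that lists all parameters of $g$, rounded down to multiples of $\varepsilon$, except the weights $p_1,\dots,p_q$. There are at most $(C/\varepsilon)^{d(K_\sigma+1)-q}$ codes.

Suppose that bad points $\theta,\theta'$, with counterexamples $g,g'$, share a code. Apply (14) to the first $q$ components of $g$, with $t_j=p_j-p_j'$. By (12), $\omega\le CK_\sigma\varepsilon$, so $|\theta-\theta'|_\infty\le e^{C\Lambda}\varepsilon$. The bad set is thus covered by one cube of side $2e^{C\Lambda}\varepsilon$ for each code. The total volume of these cubes, divided by the volume of $\Theta$, is at most
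$$(C/\varepsilon)^{d(K_\sigma+1)-q}\,\big(e^{C\Lambda}\varepsilon\big)^{dK_\sigma}\le\exp\Big(C\Lambda K_\sigma-\frac{q-d}{\sigma}\Big).$$
Here $\Lambda K_\sigma\le C\sigma^{-n-3/10}$, whereas $(q-d)/\sigma\ge c\sigma^{-n-4/5}$. The ratio tends to zero, so some $\theta\in\Theta$ is not bad. ∎

## V. The Rate of Maximum-Likelihood Fits

### A. Exhausting the Component Budget

Proposition 3 applies only to competitors with few components. We reach this situation by adding faint features that a likelihood fit must reproduce, each at the price of one component. We first relate likelihood to $L^1$ accuracy.

**Lemma 2.** Let $f\in\mathcal D$, and let $G$ be a density with $\|f-G\|_1\le\delta\le1/2$. If $u$ is a density bounded below by a positive constant on $\mathbb B_L$, then
$$\mathrm{KL}\big(f\,\|\,(1-\delta)G+\delta u\big)\le C\delta\log(1/\delta).$$
In particular, if $G$ is a mixture with at most $K-1$ components and $\delta\ge e^{-K}$, then every ML fit $g$ of order $K$ satisfies $\mathrm{KL}(f\|g)\le C\delta\log(1/\delta)$ and $\|f-g\|_1\le C\delta^{1/3}$.

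*Proof.* Put $g'=(1-\delta)G+\delta u$. Then $\|f-g'\|_1\le3\delta$ and $f/g'\le T$, where $T=C/\delta$. Integrate the inequality $t\log t\le(1+\log T)(t-1)_+$, valid on $[0,T]$, against $g'$ with $t=f/g'$. This proves the first claim. For the second, take $u=\mathcal N(0,I)$, and use (7) and Pinsker's inequality. ∎

**Proposition 4.** Let $M\ne0$ and $s\ge0$. Let $f_0,f_1$ be $C^\infty$ densities supported in the interior of $\mathbb B_L$. There are $c>0$ and $C^\infty$ densities $f_l^K$ supported in $\mathbb B_L$, with $f_l^K\to f_l$ in $C^s$, such that the following holds for all large $K$.

If $F_0,F_1$ are densities supported in $\mathbb B_L$ with $\|F_l-f_l^K\|_\infty<e^{-K}$, then all their ML fits $g_0,g_1$ of order $K$ satisfy
$$J_{\rm LP}(g_0,g_1)-J^\star(F_0,F_1)\ge\frac c{\log K}.$$

*Proof.* Choose $b>0$ so that both supports lie in $\mathbb B_{L-5b}$. Put
$$w=K^{-2s-4},\qquad\delta=wK^{-4},\qquad\sigma^2=\gamma/\log K.$$
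Let $G$ be the mixture of Proposition 3 for $f_0$ and $L'=L-5b$. Its mass outside $\mathbb B_{L-4b}$ is at most $e^{-c_0/\sigma^2}$, with $c_0$ independent of $\gamma$. Fix $\gamma>0$ so small that this is at most $\delta^3$.

*Step 1: The densities.* Let $P=K-K_\sigma-1$, which is positive for large $K$. With $r=cK^{-1/n}$, choose $P$ disjoint balls $\mathbb B(z_j,2r)$ in the shell $\{L-3b\le|x|\le L-2b\}$. Define
$$G_0=(1-Pw)\,G+w\sum_{j=1}^P\mathcal N(z_j,r^4I).$$
This mixture has $K-1$ components. The added sum has $C^s$ norm at most $CKw\,r^{-2(n+s)}\le C/K$. The mass of its $j$th term outside $\mathbb B(z_j,r)$ is smaller than every power of $1/K$.

Let $G_1$ be the mixture of Proposition 3 for $f_1$, with $\sigma^3$ in place of $\sigma$. It has fewer than $K$ components.

Fix a smooth cutoff $0\le\chi\le1$ that is supported in $\mathbb B_L$ and equals one on $\mathbb B_{L-b}$. Set $f_l^K=\chi G_l/\int\chi G_l$. Then $f_l^K\to f_l$ in $C^s$, and the densities $F_l$ are uniformly bounded. Moreover, $\|F_0-G_0\|_1\le C\delta^3$ and $\|F_1-G_1\|_1\le e^{-c/\sigma^6}$. Lemma 2 gives
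$$\|g_0-F_0\|_1+\|g_0-G_0\|_1\le C\delta,\qquad\|g_1-F_1\|_1\le e^{-c/\sigma^6}.\tag{15}$$
In particular, both mixtures are $K^{-2}$-fits, and $v(g_1)\le C\sigma^6$ by Lemma 1(a).

*Step 2: Each ball takes one component.* Fix $j$. By (15), $g_0$ gives mass at least $w/2$ to $\mathbb B(z_j,r)$, and at most $C\delta$ to $\mathbb B(z_j,2r)\setminus\mathbb B(z_j,r)$. By averaging, some component $\mathcal N$ of $g_0$ satisfies
$$\mathcal N(\mathbb B(z_j,2r))\le(1+K^{-2})\,\mathcal N(\mathbb B(z_j,r)).$$
Gaussian measures are log-concave [16], so $\ell(t)=\log\mathcal N(\mathbb B(z_j,t))$ is concave in $t>0$. Hence
$$\ell(4L)-\ell(r)\le\frac{4L}{r}K^{-2}\le \frac CK.$$
By admissibility and Chebyshev's inequality, $\mathcal N(\mathbb B(z_j,4L))\ge3/4$. For large $K$, it follows that $\mathcal N(\mathbb B(z_j,r))>1/2$.

Different values of $j$ therefore give different components. The total weight of these $P$ components is at most twice the mass of $g_0$ in $\bigcup_j\mathbb B(z_j,r)$, and hence at most $2(Pw+C\delta)\le C/K$.

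*Step 3: The remaining components are wide.* Delete these $P$ components from $g_0$. Also delete those with $\|\Sigma_i\|>\sigma^2\log(1/\sigma)$. For large $K$, this threshold exceeds $L^2/\log K$, so Lemma 1(a) with $\varepsilon=K^{-2}$ bounds their weight by $C/K$.

What remains has at most $K-P=K_\sigma+1$ components. Its $L^1$ distance from $G$ is at most $C/K\le e^{-1/\sigma}$. By Proposition 3(b), the components of $g_0$ with $\Sigma_i\succeq\sigma^2I/10$ have total weight at least $1/2$. Proposition 2 now bounds the cost error from below by
$$c\sigma^2-C\sigma^3-CK^{-2}\log K,$$
which is at least $c/\log K$ for large $K$. ∎

### B. The Sharp Rate

Let $\mathcal D_s$ be the set of densities supported in $\mathbb B_L$ with $\|f\|_{C^s}\le D$. Let $\mathcal S$ be the set of all $C^\infty$ densities supported in $\mathbb B_L$, with the $C^\infty$ topology. The space $\mathcal S$ is completely metrizable.

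**Theorem 2.** Let Assumption 1 hold.

(i) Let $f_0,f_1\in\mathcal D$ satisfy $\|f_l(\cdot+z)-f_l\|_1\le D'|z|$ for all $z$. Then all ML fits of order $K\ge2$ satisfy $|\mathcal E|\le C/\log K$. The constant depends on the densities only through $L,D,D'$.

(ii) Let $M\ne0$, and let $s\ge1$ be an integer. Suppose that $D$ exceeds the $C^s$ norm of some $C^\infty$ density supported in the interior of $\mathbb B_L$. Then, for all large $K$,
$$\frac c{\log K}\le\sup_{f_0,f_1\in\mathcal D_s}\ \inf_{g_0,g_1}\mathcal E\le\sup_{f_0,f_1\in\mathcal D_s}\ \sup_{g_0,g_1}|\mathcal E|\le\frac C{\log K},$$
where $g_l$ ranges over the ML fits of $f_l$ of order $K$.

(iii) Let $M\ne0$, and let $\omega_K$ be any positive sequence tending to infinity. There is a residual set of pairs in $\mathcal S\times\mathcal S$ for which, at infinitely many $K$, all ML fits of order $K$ satisfy $\mathcal E\ge1/(\omega_K\log K)$.

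*Proof.* (i) Since $|\mathcal E|\le C$, we may take $K$ large. Partition $\mathbb B_L$ by a cubic grid into at most $K-1$ cells $V_k$ of diameter at most $CK^{-1/n}$, and choose $y_k\in V_k$. With $\tau^2=K^{-1/n}$, put
$$G=\sum_k\Big(\int_{V_k}f_l\Big)\,\mathcal N(y_k,\tau^2I).\tag{16}$$
Convolving $f_l$ with $\mathcal N(0,\tau^2I)$ changes it by at most $C\tau$ in $L^1$. Moving the Gaussian centers to the points $y_k$ changes the result by at most $CK^{-1/n}/\tau=C\tau$. Thus $\|f_l-G\|_1\le C\tau$. By Lemma 2, every ML fit has $L^1$ error at most $CK^{-1/(6n)}$, and Theorem 1 applies.

(ii) The upper bound is a case of (i). For the lower bound, apply Proposition 4 with both densities equal to the one in the hypothesis on $D$. Then $f_0^K,f_1^K\in\mathcal D_s$ for large $K$.

(iii) Let $\mathcal O_{K_0}$ be the interior of the set of pairs for which the asserted inequality holds, for all ML fits, at some $K\ge K_0$. By rescaling, the pairs supported in the interior of $\mathbb B_L$ are dense. Every neighborhood of such a pair contains a $C^s$ neighborhood for some $s$. By Proposition 4, it contains $(f_0^K,f_1^K)\in\mathcal O_{K_0}$ once $K\ge K_0$ is large and $1/\omega_K\le c$. Each $\mathcal O_{K_0}$ is therefore open and dense, and their intersection is the required residual set. ∎

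Part (i) covers the uniform densities on a square and on a letter T used in [1]. For comparison, moving the mass of each cell $V_k$ to the point $y_k$ and solving the discrete transport problem has error $O(K^{-1/n})$, because (3) is Lipschitz on $\mathbb B_L\times\mathbb B_L$. Likelihood fitting also attains a polynomial rate once the covariances are bounded from above.

**Corollary 1.** In Definition 1, restrict both the ML fit and the infimum in (7) to admissible mixtures with $\Sigma_i\preceq K^{-1/n}I$. Under the hypotheses of Theorem 2(i), such fits satisfy $|\mathcal E|\le CK^{-1/(5n)}$.

*Proof.* Let $u$ be the mixture (16) built from the uniform density on $\mathbb B_L$. It is bounded below by a constant on $\mathbb B_L$. The mixture $(1-\delta)G+\delta u$ has the same components as $G$, so it satisfies the restriction for large $K$. Lemma 2 with $\delta=C\tau$, together with Pinsker's inequality, gives $L^1$ error $\varepsilon\le CK^{-1/(4n)}\sqrt{\log K}$. Apply Proposition 1 with $\tau^2=K^{-1/n}$ and $w=0$. ∎

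**Remark 2.** Theorem 2 also describes the cost actually paid when the policy of [1] is run from the true density $f_0$. The endpoint laws $\mathsf P$ and $\mathsf Q$ obtained by starting from $f_0$ and from $g_0$ satisfy $\mathrm{KL}(\mathsf P\|\mathsf Q)=\mathrm{KL}(f_0\|g_0)$, which is polynomially small in $K$ by the proof of (i). The weighted Pinsker inequality [17] states that, for $\varphi\ge0$,
$$\int\varphi\,d|\mathsf P-\mathsf Q|\le\Big(\tfrac32+\log\int e^{2\varphi}d\mathsf Q\Big)\Big(\sqrt{\mathrm{KL}(\mathsf P\|\mathsf Q)}+\tfrac12\mathrm{KL}(\mathsf P\|\mathsf Q)\Big).$$
Take $\varphi$ to be a small multiple of (3). By admissibility, the realized cost then differs from $J_{\rm LP}$ by a polynomially small amount. The terminal law is within $\|f_0-g_0\|_1+\|f_1-g_1\|_1$ of $f_1$ in $L^1$. So the terminal law converges at a polynomial rate, even when the cost converges logarithmically.

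**Remark 3.** The pair that gives the lower bound in (ii) depends on $K$, and (iii) concerns a subsequence. Particular densities may converge faster. Theorem 2 treats nearly global optima of the population likelihood. Local optima of EM and finite-sample fits are covered only through their $L^1$ error, by Theorem 1.

## VI. Conclusion

We showed that fitting Gaussian mixtures and solving the component LP is asymptotically optimal for bounded densities of bounded support. With maximum-likelihood fits and a cost that couples the endpoints, the worst-case error over a smoothness ball has exact order $1/\log K$. Likelihood can spend almost all components on features of negligible mass and leave the rest of the mass on wide components, whose variance sets the excess cost. A covariance ceiling prevents this. For the squared Euclidean cost, the same results describe the squared mixture Wasserstein distance. The exact rates for specific densities, such as uniform densities on polytopes, remain open.
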